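\documentclass{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}

\begin{document}

\title{A Sharp Roll-off Threshold for Negative Imaginary Control of Undamped Structures with a Quadratic or Cubic Spring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Flexible structures have infinitely many vibration modes. For linear systems, negative imaginary theory shows that a DC gain condition protects a feedback loop against all of them. In this paper we determine when this remains true in the presence of a nonlinear spring. The plant is an undamped structure with colocated force actuators and position sensors, whose modes above frequency $\Omega$ have total DC gain $O(\Omega^{-\alpha})$. The controller is rational and strictly negative imaginary, with imaginary part decaying like $\omega^{-r}$. The spring is a smooth conservative function of the output which vanishes to order $p\in\{2,3\}$. Under a sector form of the DC gain condition, we prove global asymptotic stability in the energy norm if $\alpha\geq 2r/(p-1)$. This exponent is sharp for every scalar controller and every spring of exact order $p$. Below it, unmodelled dynamics of arbitrarily small DC gain can make a positive amount of energy escape to infinite frequency from a dense set of initial states, although the linearization and every modal truncation are globally asymptotically stable.
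\end{abstract}

\section{Introduction}

Nanopositioners, micromirrors and lightweight robot arms have many more vibration modes than any design model contains. Negative imaginary (NI) systems theory \citep{lanzon2008,petersen2010} was developed to guard against spillover into the neglected modes. Under suitable conditions at infinite frequency, an NI plant $G(s)$ in positive feedback with a strictly negative imaginary (SNI) controller $H(s)$ is stable exactly when
\begin{equation}\label{eq:dclin}
\lambda_{\max}(G(0)H(0))<1 .
\end{equation}
The number of modes and their frequencies play no part in this test.

\citet{xiong2010} allowed the plant to have undamped modes, and \citet{ghallab2016} corrected the proof by using a Lyapunov function, namely the sum of the two storage functions minus the product of the outputs. The theory has been extended in two directions. Linear infinite-dimensional systems are treated by \citet{opmeer2011} and \citet{khong2018}. Nonlinear finite-dimensional systems are treated by \citet{ghallab2022}, who use the same Lyapunov function; see also \citet{angeli2006}. Static nonlinearities are considered by \citet{dey2016} and \citet{shi2026}.

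A nonlinear guarantee against spillover requires both extensions at once. The obstacle is that a Lyapunov function bounds the trajectories of an infinite-dimensional system but does not make them precompact. For a beam with a tip mass and passive feedback, \citet{miletic2016} prove convergence of all finite-energy solutions when the springs are linear, and of classical solutions when they are nonlinear. Further sufficient conditions cover one-dimensional port-Hamiltonian systems \citep{ramirez2017}, monotone feedback of a passive output \citep{hastir2025}, and semilinear wave equations whose linear part decays fast enough \citep{joly2020}. To our knowledge, no published result identifies the structures for which the DC gain test survives a nonlinearity.

In this paper we answer this question for classes of undamped structures defined by their roll-off $\alpha$. The loop contains a rational SNI controller whose imaginary part decays like $\omega^{-r}$, and a smooth conservative spring which vanishes to order $p\in\{2,3\}$. These two orders cover a generic spring and a generic odd spring. The critical roll-off is
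\begin{equation}\label{eq:crit}
\alpha_*=\frac{2r}{p-1}.
\end{equation}
Theorem~\ref{th:stable} shows that a sector form of \eqref{eq:dclin} gives global asymptotic stability if $\alpha\geq\alpha_*$, for any number of inputs and with no assumption on the spacing of the modes. Theorem~\ref{th:cascade} shows that, for every scalar controller and every spring of exact order $p$, no smaller exponent suffices. In the counterexample the output tends to zero, but part of the energy remains in the structure for ever. This happens even for the hardening spring $-y^3$, for which the DC gain condition is exactly \eqref{eq:dclin}.

For example, a first-order integral resonant controller has $r=1$. It requires $\alpha\geq1$ with a cubic spring and $\alpha\geq2$ with a quadratic one. A second-order positive position feedback controller has $r=3$, and the thresholds become $3$ and $6$. A clamped rod with an end force has $\alpha=1$, and a cantilever beam with a tip force has $\alpha=3/2$. The necessity statement concerns the class of plants with a given roll-off. It does not say that each plant below the threshold fails.

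The stability proof applies, on an infinite time interval, the commutator estimate of \citet{constantin1994} for Onsager's conjecture; see \citet{cheskidov2008} for its endpoint form. The counterexample uses a chain of resonances, as in dyadic fluid models \citep{katz2005} and in \citet{colliander2010}. Each link of our chain is made irreversible by an auxiliary mode which the controller itself damps. The elimination of such a damped mode is a familiar device in nonlinear optics \citep{boyd2008}.

\section{Preliminaries}\label{sec:preliminaries}

This section describes the feedback interconnection and collects the estimates used in both theorems. We write $f\lesssim g$ if $f$ is at most a constant times $g$, and $f\asymp g$ if also $g\lesssim f$. Constants may depend on the system and the solution, but not on time or on scale parameters. The norm of $L^q$ is $\|\cdot\|_q$, and $C^\sigma$ denotes a H\"older space.

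\begin{definition}
An undamped structure is a transfer function matrix
\[
G(s)=\sum_k\frac{\omega_k^2\,c_kc_k^T}{s^2+\omega_k^2},\qquad c_k\in\mathbb R^m,\quad \sum_k|c_k|^2<\infty ,
\]
where $\omega_k>0$, each bounded interval contains finitely many $\omega_k$, and vectors $c_k$ with a common frequency are linearly independent. It has roll-off $\alpha>0$ if $\sum_{\omega_k>\Omega}|c_k|^2=O(\Omega^{-\alpha})$ as $\Omega\to\infty$.
\end{definition}

\begin{definition}[\citealp{lanzon2008}]
A proper real-rational $m\times m$ matrix $H(s)$ is SNI if its poles lie in $\Re s<0$ and $j(H(j\omega)-H(j\omega)^*)>0$ for all $\omega>0$.
\end{definition}

For such an $H$, let $r$ be the smallest positive integer for which $\omega^r j(H(j\omega)-H(j\omega)^*)$ is uniformly positive definite on $[1,\infty)$. It exists because $H$ is rational. If $m=1$, then $-\Im H(j\omega)\asymp\omega^{-r}$ for $\omega\geq1$.

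\begin{lemma}[\citealp{lanzon2008}]\label{lem:ni}
If $(A,B,C,D)$ is a minimal realization of an SNI matrix, then $D=D^T$ and there are matrices $P=P^T>0$ and $L$ with $AP^{-1}+P^{-1}A^T=-L^TL$ and $B=-AP^{-1}C^T$.
\end{lemma}

Throughout, $G$ is an undamped structure, $H$ is SNI, $p\in\{2,3\}$, and
\[
\phi=\nabla\Phi,\qquad \Phi\in C^\infty(\mathbb R^m),\qquad \Phi(0)=0,\qquad \phi(y)=O(|y|^p)\ \text{ as } y\to0 .
\]
Any linear part of the spring is included in $D$. The modal equations $\ddot q_k+\omega_k^2q_k=\omega_kc_k^Tu$ are written in the variables $a_k=\omega_kq_k-j\dot q_k$. The interconnection is then
\begin{equation}\label{eq:loop}
\begin{aligned}
\dot a_k&=j\omega_k(a_k-c_k^Tu), & y&=\textstyle\sum_kc_k\Re a_k,\\
\dot x&=Ax+By, & u&=Cx+Dy+\phi(y).
\end{aligned}
\end{equation}
Its state is $z=(a,x)$ with $a\in\ell^2$, and $\frac12\|a\|^2$ is the mechanical energy. A \emph{solution} is a locally bounded function $z$ on $[0,\infty)$ whose components are $C^1$ and satisfy \eqref{eq:loop}. We do not assume uniqueness. Global asymptotic stability means that the origin is Lyapunov stable and that every solution tends to it in norm. The \emph{DC gain condition} requires a symmetric matrix $K$ such that
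\begin{equation}\label{eq:dc}
y^T\phi(y)\leq y^TKy\ \text{ for all } y,\qquad \lambda_{\max}\big(G(0)(H(0)+K)\big)<1 .
\end{equation}

Put $v=Px-C^Ty$ and $\tilde y=Lv$. By Lemma~\ref{lem:ni}, $\dot x=AP^{-1}v$ and $x^TP\dot x=y^TC\dot x-\frac12|\tilde y|^2$. Averaging this identity over sinusoidal steady states shows that the transfer function $W$ from $y$ to $\tilde y$ satisfies
\begin{equation}\label{eq:W}
W(j\omega)^*W(j\omega)=j\omega\big(H(j\omega)-H(j\omega)^*\big).
\end{equation}
We use the Lyapunov function of \citet{ghallab2016} with the potential energy of the spring added:
\begin{align*}
V(z)&=\tfrac12\|a\|^2+\tfrac12x^TPx-y^TCx-\tfrac12y^TDy-\Phi(y)\\
&=\tfrac12\|a\|^2+\tfrac12v^TP^{-1}v-\tfrac12y^TH(0)y-\Phi(y).
\end{align*}
Suppose that $z$ is $C^1$ in norm and solves \eqref{eq:loop} with $\phi(y)$ replaced by a function $w$. Since $\Re(\bar a_k\dot a_k)=c_k^Tu\,\Re\dot a_k$, the derivative of $\frac12\|a\|^2$ is $u^T\dot y$. Hence
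\begin{equation}\label{eq:Vdot}
\dot V=(w-\phi(y))^T\dot y-\tfrac12|\tilde y|^2 .
\end{equation}

\begin{lemma}\label{lem:pos}
Assume \eqref{eq:dc}. Then $V(z)\gtrsim\|z\|^2$, the origin is the only equilibrium, and $I-G(0)H(0)$ is invertible. For each initial state, every sequence of modal truncations which exhausts the modes has a subsequence converging to a solution. The convergence of each $a_k$, of $x$ and of $y$ is locally uniform.
\end{lemma}

\begin{proof}
The sector inequality gives $K\geq0$ and $\Phi(y)\leq\frac12y^TKy$. The operator $\mathcal C:\Re a\mapsto y$ satisfies $\mathcal C\mathcal C^*=G(0)$. Thus $\mathcal C^*(H(0)+K)\mathcal C$ and $G(0)(H(0)+K)$ have the same nonzero eigenvalues, and $y^T(H(0)+K)y\leq(1-\delta)\|a\|^2$ for some $\delta>0$. This proves the bound on $V$. At an equilibrium $a_k=c_k^Tu$, so $\|a\|^2=y^Tu\leq(1-\delta)\|a\|^2$ and $z=0$. The same argument with $\phi=0$ gives the invertibility.

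By \eqref{eq:Vdot}, the truncated trajectories are uniformly bounded, and so are the derivatives of each fixed component. The tails of the series for $y$ are uniformly small. The Arzel\`a--Ascoli theorem and a diagonal argument complete the proof.
\end{proof}

For $\Lambda=2,4,8,\dots$, group the modes with $\Lambda/2<\omega_k\leq\Lambda$ into a block. The block $\Lambda=1$ consists of those with $\omega_k\leq1$. Let $y_\Lambda$ be the contribution of a block to $y$, and let $\tau_\Lambda^2$ be the sum of $|c_k|^2$ over it.

\begin{lemma}\label{lem:reg}
Let $G$ have roll-off $\alpha$. On any interval on which a solution is bounded,
$\|y_\Lambda\|_{C^\sigma}\lesssim\tau_\Lambda\Lambda^\sigma$ for each $0\leq\sigma<1+\alpha/2$. In particular, $y\in C^\sigma$ for $\sigma<\alpha/2$.
\end{lemma}

\begin{proof}
Let $a_\Lambda$ be the vector of the $a_k$ in a block, with the Euclidean norm. It is bounded, and \eqref{eq:loop} gives $\|a_\Lambda\|_{C^{\sigma+1}}\lesssim\Lambda(\|a_\Lambda\|_{C^\sigma}+\|u\|_{C^\sigma})$. If $u\in C^s$, interpolation and induction give $\|a_\Lambda\|_{C^\sigma}\lesssim\Lambda^\sigma$ for $\sigma\leq s+1$. Summing over the blocks shows that $y$, and hence $x$ and $u$, lie in $C^\sigma$ whenever $\sigma\leq s+1$ and $\sigma<\alpha/2$. Start from $s=0$ and repeat finitely many times.
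\end{proof}

Fix a smooth $\rho\geq0$ with support in $(0,1)$ and integral one. Define
\[
f^\epsilon(t)=\int_0^1f(t+\epsilon s)\rho(s)\,ds,\qquad \Delta_hf(t)=f(t+h)-f(t).
\]
For a solution $z$, identity \eqref{eq:Vdot} applies to $z^\epsilon$ and gives
\begin{equation}\label{eq:flux}
\frac{d}{dt}V(z^\epsilon)=\Pi_\epsilon-\tfrac12|\tilde y^\epsilon|^2,\qquad
\Pi_\epsilon=\big(\phi(y)^\epsilon-\phi(y^\epsilon)\big)^T\dot y^\epsilon .
\end{equation}
The term $\Pi_\epsilon$ measures the flow of energy across the frequency $1/\epsilon$. Expand $\phi(y(t+\epsilon s))$ about $y^\epsilon(t)$. The linear term has zero average, and the second derivatives of $\phi$ are $O(|y|^{p-2})$ on bounded sets. Also $|\dot y^\epsilon|\lesssim\epsilon^{-1}\int_0^1|\Delta_{\epsilon s}y|\,ds$. By H\"older's inequality, as long as $y$ is bounded,
\begin{equation}\label{eq:cet}
|\Pi_\epsilon|\lesssim\frac1\epsilon\int_0^1\Big(|y^\epsilon|^{p-2}|\Delta_{\epsilon s}y|^3+|\Delta_{\epsilon s}y|^{p+1}\Big)ds .
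\end{equation}

\begin{lemma}\label{lem:weak}
Assume \eqref{eq:dc}, and let $G$ have roll-off $\alpha>2/3$. Then every solution satisfies
\begin{equation}\label{eq:energy}
V(z(t))=V(z(0))-\tfrac12\int_0^t|\tilde y|^2 .
\end{equation}
Moreover, as $t\to\infty$, $y(t)\to0$ and $\|z^\epsilon(t)\|\to0$ for each fixed $\epsilon>0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:reg}, $y$ is locally in $C^\sigma$ for some $\sigma>1/3$. So $\Pi_\epsilon\to0$ locally uniformly as $\epsilon\to0$. Variation of constants from time $t$, followed by an integration by parts against $\rho$, gives
\[
|a_k^\epsilon(t)|\lesssim|a_k(t)|+|c_k|\sup_{[t,t+\epsilon]}|u| .
\]
By dominated convergence, $z^\epsilon(t)\to z(t)$ in norm for every $t$. Now \eqref{eq:flux} gives \eqref{eq:energy}. Thus $z$ is bounded and $\tilde y\in L^2$.

Let $t_i\to\infty$. As in Lemma~\ref{lem:pos}, a subsequence of $z(t_i+\cdot)$ converges componentwise, together with its output, to a bounded solution on $\mathbb R$. For this limit $\tilde y=0$. By \eqref{eq:W}, $W(j\omega)$ is injective for $\omega\neq0$, so the distributional Fourier transform of $y$ is supported at zero. Hence $y$, $x$ and $u$ are constant, and $a_k-c_k^Tu$ is a multiple of $e^{j\omega_kt}$. These multiples vanish, because the Fourier--Bohr coefficients of $y$ at nonzero frequencies vanish and vectors $c_k$ with a common frequency are independent. The limit is therefore an equilibrium, and so it is zero.

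Consequently $y$, $x$ and each $a_k$ tend to zero. Finally, $a_k^\epsilon=c_k^Tu^\epsilon+\dot a_k^\epsilon/(j\omega_k)$ and $\|\dot a^\epsilon\|\lesssim1/\epsilon$. Thus the tails of $a^\epsilon(t)$ are small uniformly in $t$, and $\|a^\epsilon(t)\|\to0$.
\end{proof}

For a function $f$ on $\mathbb R$, let $f=\sum f_\Omega$, $\Omega=1,2,4,\dots$, be its Littlewood--Paley decomposition. Here $f_1$ is a low-pass part, and each other $f_\Omega$ has its spectrum in $\Omega/2\leq|\omega|\leq2\Omega$.

\begin{lemma}\label{lem:L2}
In addition to the assumptions of Lemma~\ref{lem:weak}, suppose that $\alpha(p-1)>r-1$. Then $y$ agrees on some interval $[t_0,\infty)$ with a function $f$ on $\mathbb R$ such that, for each $\sigma\in(\alpha/2,1+\alpha/2)$,
\begin{equation}\label{eq:LP}
\sum_\Omega\Omega^{1-r}\|f_\Omega\|_2^2<\infty,\qquad
\|f_\Omega\|_\infty\lesssim\sum_\Lambda\tau_\Lambda\min\{1,(\Lambda/\Omega)^\sigma\}\lesssim\Omega^{-\alpha/2}.
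\end{equation}
\end{lemma}

\begin{proof}
Let $\psi$ be a smooth cutoff equal to one on $[t_0,t_1]$ and supported in $[t_0-1,t_1+1]$, with transitions of fixed shape. Put $f=\psi y$. All constants below are independent of $t_1>t_0\geq1$. The second estimate in \eqref{eq:LP} follows by applying Lemma~\ref{lem:reg} to each $\psi y_\Lambda$.

The function $\psi z$ solves the linear part of \eqref{eq:loop} with the additional inputs $\psi\phi(y)$ and $\dot\psi z$. The latter is bounded in $L^2$. Since $\tilde y\in L^2$, the controller equation gives $\|W\hat f\|_2\lesssim1$. By \eqref{eq:W}, for any fixed $\omega_*>0$,
\begin{equation}\label{eq:high}
\int_{|\omega|\geq\omega_*}|\omega|^{1-r}|\hat f|^2\,d\omega\lesssim1 .
\end{equation}
Choose $\omega_*<\min_k\omega_k$ so small that $I-G(j\omega)H(j\omega)$ is invertible for $|\omega|\leq\omega_*$. On this interval, the Fourier transform of the equations shows that $(I-GH)\hat f-G\,\widehat{\psi\phi(y)}$ is bounded in $L^2$. Therefore
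\[
\|f_1\|_2\lesssim1+\|\psi\phi(y)\|_2\lesssim1+\|f\|_{2p}^p .
\]
For $\Omega\geq2$, we have $\|f_\Omega\|_{2p}^{2p}\leq\|f_\Omega\|_2^2\|f_\Omega\|_\infty^{2p-2}\lesssim\Omega^{r-1-\alpha(p-1)}$. Hence $\|f-f_1\|_{2p}\lesssim1$, and
\[
\|f_1\|_2\lesssim1+\|f_1\|_\infty^{p-1}\|f_1\|_2 .
\]
Since $y(t)\to0$, the last term can be absorbed if $t_0$ is large. Thus $\|f_1\|_2\lesssim1$. Combine this with \eqref{eq:high}, let $t_1\to\infty$, and use Fatou's lemma.
\end{proof}

\section{Main results}\label{sec:main-results}

We first show that the DC gain condition is sufficient at and above the exponent \eqref{eq:crit}.

\begin{theorem}\label{th:stable}
Let $G$ be an undamped structure, let $H$ be SNI, and let $\phi$ be a smooth gradient with $\phi(y)=O(|y|^p)$ at the origin, where $p\in\{2,3\}$. Assume the DC gain condition \eqref{eq:dc}. If $G$ has roll-off $\alpha\geq2r/(p-1)$, then the interconnection \eqref{eq:loop} is globally asymptotically stable.
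\end{theorem}

\begin{proof}
We may take $\alpha=\alpha_*\geq1$. Lyapunov stability follows from Lemma~\ref{lem:pos} and \eqref{eq:energy}. Fix a solution, and take $f$ and $t_0$ from Lemma~\ref{lem:L2}. We claim that
\begin{equation}\label{eq:noflux}
\int_{t_0}^\infty|\Pi_\epsilon|\,dt\to0\qquad\text{as }\epsilon\to0 .
\end{equation}
Interpolation in \eqref{eq:LP} gives, for $2\leq q<\infty$,
\[
\|f_\Omega\|_q=o(\Omega^{-s(q)}),\qquad s(q)=\frac\alpha2-\frac{\alpha+r-1}{q}.
\]
If $0<s(q)<1$, Bernstein's inequality then gives
\begin{equation}\label{eq:besov}
\|\Delta_hf\|_q\lesssim\sum_\Omega\min\{1,h\Omega\}\|f_\Omega\|_q=o(h^{s(q)})\qquad\text{as }h\to0 .
\end{equation}
The choice $\alpha=\alpha_*$ means that $s(p+1)=1/(p+1)$. So the integral over $[t_0,\infty)$ of the second term in \eqref{eq:cet} tends to zero. If $p=2$, the two terms coincide and \eqref{eq:noflux} follows.

If $p=3$, then $\alpha=r$. The integral of the first term is at most
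$\epsilon^{-1}\|f^\epsilon\|_q\sup_{h\leq\epsilon}\|\Delta_hf\|_{3q'}^3$, where $1/q+1/q'=1$. For $r=1$ take $q=2$. Then $f\in L^2$ by \eqref{eq:LP}, and $s(3q')=1/3$. For $r\geq2$ take $q=(4r-2)/(r+1)\geq2$. Then $s(q)=-1/2$ and $s(3q')=1/2$, and
\[
\|f^\epsilon\|_q\lesssim\sum_\Omega\min\{1,(\epsilon\Omega)^{-1}\}\,\Omega^{1/2}\lesssim\epsilon^{-1/2}.
\]
In both cases \eqref{eq:besov} proves \eqref{eq:noflux}.

Now integrate \eqref{eq:flux} over $[t_0,\infty)$. By Lemma~\ref{lem:weak} there is no boundary term at infinity. Letting $\epsilon\to0$ gives $V(z(t_0))=\frac12\int_{t_0}^\infty|\tilde y|^2$. By \eqref{eq:energy}, $V(z(t))\to0$, and hence $\|z(t)\|\to0$.
\end{proof}

The next theorem shows that the exponent cannot be lowered.

\begin{theorem}\label{th:cascade}
Let $m=1$, let $H$ be SNI, and let $\phi$ be smooth with $\phi(y)=\beta y^p+O(|y|^{p+1})$ at the origin, where $\beta\neq0$ and $p\in\{2,3\}$. Let $G_0$ be an undamped structure with finitely many modes which satisfies \eqref{eq:dc}. For every $\delta>0$ there is an undamped structure $G=G_0+G_1$ such that:
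\begin{enumerate}
\item[1)] $G_1(0)<\delta$, the frequencies of $G_1$ exceed $1/\delta$, and $G$ satisfies \eqref{eq:dc};
\item[2)] $G$ has roll-off $\alpha$ for every $\alpha<2r/(p-1)$;
\item[3)] for a dense set of initial states, every solution of \eqref{eq:loop} satisfies $\lim_{t\to\infty}V(z(t))>0$.
\end{enumerate}
In particular, the interconnection is not even locally asymptotically stable.
\end{theorem}

\begin{proof}
Steps 1 and 2 construct the plant. Steps 3 to 5 reduce \eqref{eq:loop} to a chain of equations for the modal energies. Step 6 shows that energy travels along the whole chain.

\medskip\noindent\emph{Step 1: the frequencies.}
Fix a large integer $n_0$. For $n\geq n_0$, choose $\nu_n$ inductively so that $|2^{-n}\nu_n-1-n^{-79}|\leq n^{-81}$ and
\begin{equation}\label{eq:dioph}
\Big|\sum_{i=n_0}^nl_i\nu_i\Big|\geq2^nn^{-100}
\quad\text{for all integers $l_i$ with $l_n\neq0$ and $\textstyle\sum|l_i|\leq12$.}
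\end{equation}
This is possible because \eqref{eq:dioph} excludes a set of length $O(2^nn^{-89})$. Put $\eta_n=2\nu_n-\nu_{n+1}$, so that $\eta_n\asymp2^nn^{-80}$.

Generation $n$ of $G_1$ consists of a \emph{carrier} with nominal frequency $\nu_n$ and an \emph{idler} with nominal frequency $\eta_n$. If $p=2$, it also contains a \emph{doubler} with nominal frequency $2\nu_n$. We denote the nominal frequency of mode $k$ by $\varpi_k$. The intended resonances are
\begin{equation}\label{eq:res}
\begin{aligned}
p=3:&\quad\{\nu_i,\ \nu_i,\ -\nu_{i+1},\ -\eta_i\},\\
p=2:&\quad\{\nu_i,\ \nu_i,\ -2\nu_i\},\qquad\{2\nu_i,\ -\nu_{i+1},\ -\eta_i\}.
\end{aligned}
\end{equation}
Consider a family of at most $p+1$ signed nominal frequencies, with a member in generation $n$. We claim that one of the following holds:
\begin{enumerate}
\item[(a)] its sum has modulus $\gtrsim2^nn^{-100}$;
\item[(b)] up to an overall sign, it is one of the families \eqref{eq:res};
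\item[(c)] its members of generation at least $n$ cancel in pairs.
\end{enumerate}
Regard each member as a formal integer combination of the $\nu_i$. Generation $i$ involves only $\nu_i$ and $\nu_{i+1}$. One of the generations $n-4,\dots,n-1$ is absent, and the members above and below it involve disjoint sets of the $\nu_i$. If the formal sum of the upper members is nonzero, \eqref{eq:dioph} gives (a).

It remains to identify the nonempty families with formal sum zero and no cancelling pair. For $p=3$, such a family is an integer combination of the relations \eqref{eq:res}. It contains at least two carriers from the lowest relation used, one carrier from the highest, and one idler for each use of a relation. So it has four members only if it is a single relation. For $p=2$, reduce the coefficients modulo two. Doublers become zero and $\eta_i$ becomes $\nu_{i+1}$. The family cannot consist of three doublers, so it consists of one doubler and two members of some set $\{\pm\nu_{i+1},\pm\eta_i\}$. Inspection gives \eqref{eq:res}, and the claim follows.

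\medskip\noindent\emph{Step 2: the plant.}
Put $N_n=n^{40r+8}$, $\mu_n=2^{\sqrt n}$ and
\[
b_n=\begin{cases}N_n2^{n(1-r)},&p=3,\\ N_n\mu_n2^{n(1-2r)},&p=2,\end{cases}
\qquad T_n=\frac{2^{nr}}{n^4b_n}.
\]
Let $R_k=b_n$ for the carrier and the idler of generation $n$, and $R_k=\mu_n^3b_n$ for the doubler. In every case $R_k\leq2^{o(n)}$. Given actual frequencies with $|\omega_k-\varpi_k|\leq2^{n/4}$, set $c_k=(2R_k/\omega_k)^{1/2}$. Each block contains boundedly many modes, and $\eta_n\leq2^n$. Hence
\begin{equation}\label{eq:tau}
\tau_\Lambda^2\leq\Lambda^{-\alpha_*+o(1)},\qquad\text{and}\qquad
\tau_\Lambda^2\lesssim\Lambda^{-r}(\log2\Lambda)^{40r+8}\ \text{ if }p=3 .
\end{equation}
This gives 1) and 2) when $n_0$ is large.

We now tune the $\omega_k$. On the disc $|s-j\varpi_k|\leq2^{n/2}$ write
\[
G(s)=\frac{-jR_k}{s-j\omega_k}+G_{(k)}(s),\qquad H_{(k)}=\frac{H}{1-G_{(k)}H}.
\]
By (a), $|G_{(k)}|\leq2^{-n+o(n)}$, uniformly in $n_0$ and in the choice of frequencies. Thus $H_{(k)}$ is analytic, bounded and nonzero on the disc, and its derivative is $O(2^{-n/2})$ on the disc of half the radius. On the smaller disc, $s\mapsto j\omega_k-jR_kH_{(k)}(s)$ is a contraction. Its fixed point $\lambda_k$ satisfies $G(\lambda_k)H(\lambda_k)=1$ and $|\lambda_k-j\omega_k|\lesssim R_k$. It depends continuously on the sequence of frequencies in the product topology.

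Define target frequencies by $\omega_k^*=\varpi_k$ for carriers and idlers, and by $\omega_k^*=\varpi_k+\chi_n$ for doublers, where $\chi_n=\mu_n^4b_n2^{-nr}\to0$. The map $(\omega_k)\mapsto(\omega_k-\Im\lambda_k+\omega_k^*)$ preserves the product of the intervals $|\omega_k-\varpi_k|\leq2^{n/4}$. By the Schauder--Tychonoff theorem it has a fixed point, which defines $G$. Thus $\Im\lambda_k=\omega_k^*$. Since $G_{(k)}$ is real on the imaginary axis,
\[
\Re\lambda_k=R_k\Im H_{(k)}(\lambda_k)
=\frac{R_k\Im H(j\omega_k^*)}{|1-G_{(k)}(j\omega_k^*)H(j\omega_k^*)|^2}+o(|\Re\lambda_k|).
\]
Hence $-\Re\lambda_k\asymp R_k\varpi_k^{-r}$. Denote this damping rate by $d_n$, $\gamma_n$ and $d_n'$ for the carrier, the idler and the doubler. Then
\begin{equation}\label{eq:rates}
d_nT_n\asymp n^{-4},\qquad\gamma_nT_n\asymp n^{80r-4},\qquad d_n'T_n\asymp\mu_n^3n^{-4},\qquad\chi_nT_n=\mu_n^4n^{-4}.
\end{equation}

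Define the closed-loop modal coordinate
\[
\xi_k=-jR_k\Big[\frac{H(\lambda_k)}2\sum_lc_l\Big(\frac{a_l}{\lambda_k-j\omega_l}+\frac{\bar a_l}{\lambda_k+j\omega_l}\Big)+C(\lambda_kI-A)^{-1}x\Big].
\]
Along a solution this series and its derivative converge uniformly. Using $G(\lambda_k)H(\lambda_k)=1$, we obtain
\begin{equation}\label{eq:xi}
\dot\xi_k=\lambda_k\xi_k-jR_k\phi(y),\qquad|\xi_k-\tfrac12c_ka_k|\leq c_k2^{-n/2+o(n)} .
\end{equation}
For the estimate, note that the term containing $a_k$ equals $\frac12c_ka_k(1-G_{(k)}H)(\lambda_k)$. By (a), the other terms sum to at most $R_k2^{-n+o(n)}=c_k^22^{o(n)}$.

\medskip\noindent\emph{Step 3: averaging.}
Consider an initial state in which, for all large $n$, the carrier of generation $n$ has $a_k(0)=\sqrt2/n$ and the other modes of that generation have $a_k(0)=0$. Such states are dense. Fix any solution starting from one of them. Lemmas~\ref{lem:reg}--\ref{lem:L2} apply with any $\alpha$ slightly below $\alpha_*$.

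Let $n$ be large. Estimates for generation $n$ are made on $[0,T]$ with $T=T_{n+i}$, where $i$ is an arbitrary fixed integer. This freedom allows us to combine estimates for neighbouring generations. Put $\Omega=2^n$ and $c=\Omega^{-\alpha_*/2}\leq\Omega^{-1/2}$. A mode $k$ of generation $n$ satisfies
\begin{equation}\label{eq:scales}
c_k=c\,\Omega^{o(1)},\quad R_k=c^2\Omega^{1+o(1)},\quad R_kT=c^{1-p}\Omega^{o(1)},\quad|\lambda_k-j\varpi_k|T\leq\Omega^{o(1)} .
\end{equation}
Use the $L^2$ estimate in \eqref{eq:LP} for frequencies up to $\Omega$, and the $L^\infty$ estimate together with \eqref{eq:tau} for the rest. This gives
\begin{equation}\label{eq:ms}
\int_0^Ty^2\leq\Omega^{r-1+o(1)}=Tc^2\Omega^{o(1)},\qquad\text{and}\qquad b_n\int_0^Ty^2\lesssim N_n\ \text{ if }p=3 .
\end{equation}

Fix a small $\vartheta>0$. The constants in exponents $O(\vartheta)$ depend only on $r$. Call a mode $l$ \emph{active} if $\Lambda<\omega_l\leq\Omega^{1+\vartheta}$, where $\Lambda=2^{\lfloor(1-\vartheta)n\rfloor}$. There are $O(n)$ active modes. Let $h$ be the sum of $\xi_l+\bar\xi_l$ over them, and put $\zeta_l=e^{-j\varpi_lt}\xi_l$. By \eqref{eq:xi}--\eqref{eq:ms} and $|\phi(y)|\lesssim y^2$, active modes satisfy
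\begin{equation}\label{eq:var}
|\zeta_l|\leq c\,\Omega^{O(\vartheta)},\qquad\int_0^T|\dot\zeta_l|\leq c^{3-p}\Omega^{O(\vartheta)} .
\end{equation}

The modes above the active range contribute at most $c\,\Omega^{-\vartheta/2+o(1)}$ to $y$. By Lemma~\ref{lem:reg}, the contribution of those below it has $C^\sigma$ norm at most $\Lambda^{1/2+o(1)}$, where $\sigma=(\alpha_*+1)/2$. Smooth this contribution on the time scale $\Omega^{\vartheta'-1}$, where $\vartheta'=\vartheta/(4\sigma)$. Use a smooth kernel on $(0,1)$ with integral one and vanishing moments of orders $1,\dots,\lceil\sigma\rceil$, and call the result $\ell$. The smoothing error is at most $c\,\Omega^{-\vartheta/4+o(1)}$. Together with \eqref{eq:xi}, this gives
\begin{equation}\label{eq:split}
|y-\ell-h|\leq c\,\Omega^{-\vartheta/5},\qquad\|\ell^{(i)}\|_\infty\lesssim\Omega^{i(1-\vartheta')}\ \text{ for each }i\geq0 .
\end{equation}

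We now evaluate $R_k\int_0^te^{-j\varpi_ks}\phi(y(s))\,ds$, uniformly for $t\leq T$, up to an error $O(c\,\Omega^{-\vartheta/6})$. An error $c^2\Omega^{O(\vartheta)}$ is admissible when $\vartheta$ is small. By \eqref{eq:scales}, \eqref{eq:ms} and \eqref{eq:split}, replacing $y$ by $\ell+h$ costs at most $c\,\Omega^{-\vartheta/5+o(1)}$. Next,
\[
\phi(\ell+h)=\sum_{i=0}^{p-1}\frac{\phi^{(i)}(\ell)}{i!}h^i+\beta h^p+O\big((|\ell|+|h|)|h|^p\big),
\]
and the remainder costs $c^2\Omega^{O(\vartheta)}$. Expanding the powers of $h$ leaves $O(n^3)$ integrands of the form $g\,Q\,e^{j\varsigma s}$. Here $g$ is a constant or a multiple of $\phi^{(i)}(\ell)$, and $Q$ is a product of at most $p$ factors $\zeta_l$ or $\bar\zeta_l$. The number $\varsigma$ is the sum of a family which contains $-\varpi_k$, so the alternatives of Step 1 apply.

In case (a), $|\varsigma|\geq\Omega^{1-o(1)}$, whereas each derivative of $g$ costs only $\Omega^{1-\vartheta'}$. Since $T$ is at most a fixed power of $\Omega$, repeated integration by parts gives $|\int_0^tge^{j\varsigma s}ds|\leq\Omega^{-1+o(1)}$. One more integration by parts, using \eqref{eq:var}, bounds the whole term by $R_k\Omega^{-1+O(\vartheta)}=c^2\Omega^{O(\vartheta)}$. So any term of type (a) may be kept or dropped.

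In case (c), the monomial contains $\xi_k$ exactly once more than $\bar\xi_k$. We keep all such monomials. If $p=3$, Taylor's formula and \eqref{eq:split} show that, up to admissible errors, their sum is $\Theta_k\xi_k$, where
\[
\Theta_k=\phi'(y-2\Re\xi_k)+3\beta|\xi_k|^2
\]
is real and $|\Theta_k|\lesssim y^2+|\xi_k|^2$. If $p=2$, their sum is likewise $2\beta(y-2\Re\xi_k)\xi_k$, and this can be dropped. Indeed, the terms in $\xi_k\Re\xi_k$ are of type (a). For the term $y\xi_k$, integration of \eqref{eq:loop} gives
\[
(1-G(0)H(0))\int_0^ty=G(0)\int_0^t\phi(y)+O(1).
\]
Hence $R_k|\int_0^ty|\leq c\,\Omega^{o(1)}$ by \eqref{eq:ms}, and $R_k|\int_0^ty\zeta_k|\leq c^2\Omega^{O(\vartheta)}$ by \eqref{eq:var}. We therefore put $\Theta_k=0$ when $p=2$.

Let $Q_k$ be the sum of the products $Q$ in case (b), counted with their multiplicities in $h^p$. We have proved that
\begin{equation}\label{eq:avg}
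\zeta_k(t)=\zeta_k(0)+\int_0^t\Big[(\lambda_k-j\varpi_k)\zeta_k-jR_k(\Theta_k\zeta_k+\beta Q_k)\Big]+O(c\,\Omega^{-\vartheta/6}).
\end{equation}

\medskip\noindent\emph{Step 4: a common normal form.}
Let $\tilde\zeta_k$ be the right side of \eqref{eq:avg} without the error term. For the carrier, the idler and the doubler of generation $n$, write $\tilde\zeta_k$ as
\[
(b_n2^{-n})^{1/2}X_n,\qquad(b_n2^{-n-1})^{1/2}Z_n,\qquad\beta N_n2^{-nr}M_n ,
\]
respectively. Call a quantity \emph{negligible} if it decays faster than every power of $n$. By \eqref{eq:xi},
\[
|X_n|\lesssim1,\qquad|Z_n|\lesssim n^{40},\qquad|M_n|\lesssim\mu_n^2,\qquad|X_n(0)|^2\sim n^{-2},
\]
and $Z_n(0)$ is negligible. Put $\varrho_n=(b_{n+1}/b_n)^{1/2}\asymp1$ and $\kappa_n=\beta_n\varrho_nb_n^22^{-n}$, where $\beta_n=3\beta$ if $p=3$ and $\beta_n=2\beta^22^{nr}/\mu_n$ if $p=2$. In both cases $|\kappa_n|T_n\asymp n^{-4}N_n$. We claim that
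\begin{equation}\label{eq:nf}
\begin{aligned}
\dot X_n&=-(d_n+j\theta_n)X_n-j\kappa_n\bar X_nX_{n+1}Z_n-j\kappa_{n-1}X_{n-1}^2\bar Z_{n-1}+e_n,\\
\dot Z_n&=-(\gamma_n+j\theta_n')Z_n-j\kappa_nX_n^2\bar X_{n+1}+e_n',
\end{aligned}
\end{equation}
where $e_n$ and $e_n'$ are negligible in $L^1(0,T)$, the functions $\theta_n$ and $\theta_n'$ are real, and
\begin{equation}\label{eq:phase}
\int_0^T(|\theta_n|+|\theta_n'|)\lesssim N_n\big(1+\sup|Z_{n-1}|^2+\sup|Z_n|^2\big).
\end{equation}

After normalization, all amplitudes in \eqref{eq:avg} and the $L^1$ norms of all coefficients are at most $\Omega^{o(1)}$. Replacing each $\zeta_l$ by $\tilde\zeta_l$ in the integrand therefore causes an error which is exponentially small in $n$ in the $L^1$ norm. For $p=3$ this gives \eqref{eq:nf} directly, and \eqref{eq:phase} follows from \eqref{eq:ms}.

For $p=2$ it gives, up to errors of the same kind,
\begin{align*}
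\dot X_n&=-d_nX_n-j\kappa_n\varrho_n^{-1}\bar X_nM_n-j\kappa_{n-1}M_{n-1}\bar Z_{n-1},\\
\dot Z_n&=-\gamma_nZ_n-j\kappa_nM_n\bar X_{n+1},\\
\dot M_n&=-d_n'M_n+j\chi_n(M_n-S_n),\qquad S_n=X_n^2+\varrho_nX_{n+1}Z_n .
\end{align*}
The first two equations imply $\|\dot S_n\|_1\leq n^{O(1)}\mu_n^2$. Put $U_n=M_n-\chi_nS_n/(\chi_n+jd_n')$. Then $\dot U_n-(j\chi_n-d_n')U_n$ has $L^1$ norm at most $n^{O(1)}\mu_n^2$, and $|U_n(0)|\lesssim\mu_n^2$. Hence $\|U_n\|_1\leq n^{O(1)}\mu_n^2/d_n'$. By \eqref{eq:rates},
\[
|\kappa_n|\,\|M_n-S_n\|_1\leq n^{O(1)}/\mu_n ,
\]
which is negligible. Replacing $M_n$ by $S_n$ gives \eqref{eq:nf} and \eqref{eq:phase}, with $\theta_n=\kappa_n\varrho_n^{-1}|X_n|^2+\kappa_{n-1}\varrho_{n-1}|Z_{n-1}|^2$ and $\theta_n'=\kappa_n\varrho_n|X_{n+1}|^2$.

\medskip\noindent\emph{Step 5: elimination of the idlers.}
Since $\theta_n'$ is real, the second equation in \eqref{eq:nf} gives
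\[
|Z_n|\lesssim|\kappa_n|/\gamma_n\asymp n^{8-40r}.
\]
By \eqref{eq:nf} and \eqref{eq:phase}, $\|\dot X_n\|_1+\|\theta_n'\|_1\lesssim N_n$. Put $E_n=|X_n|^2$ and $Y_n=X_n^2\bar X_{n+1}\bar Z_n$. Up to an error which is negligible in $L^1$,
\[
\dot E_n=-2d_nE_n+2\kappa_{n-1}\Im Y_{n-1}-2\kappa_n\Im Y_n .
\]
Also $|Y_n|\lesssim n^{8-40r}$, and the product rule gives
\[
\big\|\dot Y_n+\gamma_nY_n-j\kappa_nE_n^2E_{n+1}\big\|_1\lesssim n^{8-40r}N_n=n^{16}.
\]
Integrate, take imaginary parts and multiply by $2\kappa_n/\gamma_n$. This shows that $2\kappa_n\int_0^t\Im Y_n=F_n(t)+O(n^{24-40r})$, where
\[
F_n(t)=\Gamma_n\int_0^tE_n^2E_{n+1},\qquad\Gamma_n=\frac{2\kappa_n^2}{\gamma_n},\qquad\Gamma_nT_n\asymp n^{12}.
\]
Each $F_n$ is nonnegative and nondecreasing. Since $r\geq1$, for $t\leq T$ we have
\begin{equation}\label{eq:chain}
E_n(t)=E_n(0)-2d_n\int_0^tE_n+F_{n-1}(t)-F_n(t)+O(n^{-16}).
\end{equation}

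\medskip\noindent\emph{Step 6: escape of energy.}
The damping term in \eqref{eq:chain} is $O(n^{-4})$. For fixed $t$, $F_i(t)\lesssim\Gamma_it\to0$ as $i\to\infty$. Summing \eqref{eq:chain} over the generations above $n$ therefore gives
\begin{equation}\label{eq:tail}
\sum_{i>n}E_i(t)=\sum_{i>n}E_i(0)+F_n(t)+O(n^{-3}),\qquad t\leq T_n .
\end{equation}
By \eqref{eq:xi}, the left side is at most $\|a(t)\|^2$ plus a negligible term. In particular $F_n(T_n)\lesssim1$.

We next show that carrier $n$ passes on nearly all of its energy. On $[0,T_n]$, let $\tilde E$ be the right side of \eqref{eq:chain} for generation $n+1$, without the error term. Then
\[
\dot{\tilde E}=E_{n+1}\big(\Gamma_nE_n^2-\Gamma_{n+1}E_{n+1}E_{n+2}-2d_{n+1}\big),\qquad\tilde E(0)\sim n^{-2}.
\]
As long as $\tilde E\geq n^{-14}$, the ratio $E_{n+1}/\tilde E$ lies in $[\frac12,2]$, and so $\frac{d}{dt}(1/\tilde E)\lesssim\Gamma_n+d_n/\tilde E$. Gronwall's inequality gives $1/\tilde E\lesssim n^{12}$. By continuity, $\tilde E\geq n^{-14}$ on all of $[0,T_n]$. Integrating $\dot{\tilde E}/\tilde E$ and using the Cauchy--Schwarz inequality, we obtain
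\begin{align*}
\Gamma_n\int_0^{T_n}E_n^2&\lesssim\log n+\Gamma_{n+1}\int_0^{T_n}E_{n+1}E_{n+2}\\
&\lesssim\log n+\big(F_{n+1}(T_n)\,\Gamma_{n+1}T_n\big)^{1/2}\lesssim n^6 .
\end{align*}
Since $\Gamma_nT_n\asymp n^{12}$, there is a time $t_n\in[\frac23T_n,T_n]$ with $E_n(t_n)\lesssim n^{-3}$.

The ratio $T_{n+1}/T_n$ tends to $2^{\alpha_*+r-1}\geq2$. So $t_n$ is eventually increasing and tends to infinity. Evaluating \eqref{eq:chain} at $t_n$ gives
\[
F_n(t_n)\geq F_{n-1}(t_{n-1})+E_n(0)-O(n^{-3})>F_{n-1}(t_{n-1})
\]
for all large $n$, because $E_n(0)\sim n^{-2}$. Thus $F_n(t_n)$ stays bounded away from zero, and \eqref{eq:tail} gives $\liminf\|a(t_n)\|>0$. Since $V$ is nonincreasing and $V\gtrsim\|a\|^2$, this proves 3).
\end{proof}

For the plant of Theorem~\ref{th:cascade}, the output still tends to zero by Lemma~\ref{lem:weak}. The linearized loop is globally asymptotically stable, since $\Pi_\epsilon=0$ when $\phi=0$ and the last paragraph of the proof of Theorem~\ref{th:stable} then applies. Every modal truncation has every roll-off, so it too is globally asymptotically stable. The following corollary states the resulting exact criterion and shows how the failure appears in finite-dimensional models.

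\begin{corollary}
Let $m=1$ and let $H$ be SNI. Let $\phi$ be as in Theorem~\ref{th:cascade}, with $y\phi(y)\leq Ky^2$ for some $K$ and all $y$. For $\alpha>0$, the following statements are equivalent:
\begin{enumerate}
\item[1)] $\alpha\geq2r/(p-1)$;
\item[2)] the interconnection \eqref{eq:loop} is globally asymptotically stable for every undamped structure which has roll-off $\alpha$ and satisfies \eqref{eq:dc};
\item[3)] for every such structure, every initial state and every $\delta>0$, the time taken by the truncation to the first $N$ modes to reach $V\leq\delta$ is bounded in $N$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorems~\ref{th:stable} and \ref{th:cascade} show that 1) and 2) are equivalent. For the plants in either theorem, \eqref{eq:energy} holds for the full system and for all truncations. Hence, along a convergent subsequence from Lemma~\ref{lem:pos}, the values of $V$ at each fixed time converge to those of the limiting solution. If 1) holds, unbounded settling times would produce a solution with $V\geq\delta$ for all time, contradicting Theorem~\ref{th:stable}. If 1) fails, take a plant and an initial state from Theorem~\ref{th:cascade} and a convergent subsequence of truncations. For $\delta$ below the limit of $V$ along the limiting solution, the settling times tend to infinity along this subsequence.
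\end{proof}

\end{document}
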